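\documentclass[10pt,technote,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\bf THEOREM}
\newtheorem{lemma}{\bf LEMMA}
\newtheorem{proposition}{\bf PROPOSITION}
\newtheorem{corollary}{\bf COROLLARY}
\newtheorem{definition}{\bf Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}
\title{The Information Capacity of Noiseless Latent Layers in Encoder-Decoder Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cross-entropy that an encoder-decoder design gives up is the mutual information loss (MIL) of its encoder. For a fixed input distribution this loss says nothing about the width of a network, because one noiseless real coordinate can carry almost all the information in the input. We show that width has a definite price once the input distribution is allowed to move. Our main result concerns $n$ labels, each generated from its own input by an arbitrary model with $M$ classes of conditional probability at least $\beta$. For every continuous encoder with $q$ outputs, changing an expected fraction $O(\sqrt{(q/n)\log(Mn/q)})$ of the inputs leaves every decoder with an advantage of at most $O(q\log^2(1/\beta))$ nats over ignoring the input. For a continuous model of capacity $C$, the minimax MIL is $nC-\Theta(q)$, so a noiseless latent unit has a finite capacity that does not grow with $n$. For Gaussian models we find the minimax MIL exactly: the linear projection on the leading canonical directions is optimal among all continuous encoders. The proofs use an entropic form of Gromov's waist inequality and a lemma that transfers divergence bounds from Gaussian channels to discontinuous noisy channels.
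\end{abstract}

\section{Introduction}
Many machine learning (ML) systems pass a high-dimensional observation $X$ through a narrow layer $U=\eta(X)\in\R^q$ and predict a target $Y$ from $U$. The width $q$ is a basic design choice, and it is commonly thought of as a limit on the information that reaches the decoder. Information theory has had trouble supporting this view. The layer is noiseless and real valued, so $I(X;U)$ is typically infinite or independent of the weights \cite{saxe,amjad}.

Our starting point is the work of Silva, Faraggi, Ramirez, Ega\~na and Pavez \cite{silva}. They ask how much cross-entropy is lost by adopting a given encoder-decoder architecture, and they identify the part due to the encoder as the mutual information loss (MIL) $I(X;Y|U)$ \cite[Th.~4]{silva}. They split this loss over the layers of a network \cite[Th.~6]{silva} and propose a max-min version of it as the structural bias of a family of encoders. They also stress that information sufficiency (IS), the case of zero loss, constrains the predictive model $\mu_{Y|X}$ and leaves the input marginal free. Their results do not give the size of the loss at a given width. In fact, the max-min bias of continuous encoders is zero already for $q=1$ (Lemma~\ref{lm_one}), because the encoder may be tuned to the marginal.

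Finite limits have been obtained by changing the architecture: adding noise to the layer \cite{chechik,goldfeld}, requiring a linear encoder or a Lipschitz decoder \cite{wu,tsur}, or requiring a softmax decoder \cite{rauh,yang}. A second line of work, going back to Shannon \cite{shannon}, uses only continuity. A continuous map to $\R^q$ has a fiber (level set) of large diameter \cite{devore} and, by Gromov's waist theorem, a fiber with large neighborhoods \cite{gromov,klartag,ak}. Lui et al.\ \cite{lui} applied waist inequalities to retrieval errors in dimension reduction. These results measure fibers geometrically. To our knowledge, the label information they hide has not been determined. Related sensitivities of classifiers to input changes are studied in \cite{jacobsen,mahloujifar}.

\subsection{Contributions}
We keep the setting of \cite{silva}, with a noiseless encoder and an unrestricted decoder, and ask the encoder to be chosen before the test marginal. The encoder only has to be continuous. Its depth, number of parameters and Lipschitz constant are arbitrary.

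Our first result (Theorem~\ref{th_waist}) is an entropic waist inequality. Every continuous map to $\R^q$ is constant under some input law that is close to Gaussian and that loses, in every linear Gaussian channel, at most the information of the $q$ strongest directions. This gives the exact minimax MIL of Gaussian models (Theorem~\ref{th_gauss}) and shows that no nonlinear encoder improves on canonical correlation analysis (CCA).

Our main results concern classification with $n$ noisy labels. For every model, with no smoothness assumption, a small change of the inputs reduces what a layer of width $q$ delivers from order $n$ to order $q$ (Theorem~\ref{th_main}). The minimax MIL is $nC-\Theta(q)$ (Theorem~\ref{th_capacity}). The difficulty is to avoid a factor $\log(n/q)$, which does appear when the label noise vanishes (Proposition~\ref{pr_example}). Lemma~\ref{lm_transfer} removes this factor.

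\subsection{Organization}
Section~\ref{sec_pre} fixes notation. Section~\ref{sec_waist} states the waist inequality. Sections~\ref{sec_gauss} and \ref{sec_class} treat Gaussian and classification models, and Section~\ref{sec_deep} applies the results to deep networks. Section~\ref{sec_sum} lists what remains open. All proofs of theorems are in the Appendices.

\section{Preliminaries}\label{sec_pre}
Logarithms are natural, and maps and kernels are Borel. We write $\gamma$ for the standard Gaussian law on $\R$, $N$ for a standard Gaussian vector independent of everything else, and $\preceq$ for the semidefinite order. For random variables, $D(V\|V')$ is the Kullback-Leibler divergence between their laws. For a kernel $K$ and an input law $\rho$, the output law is $\rho K$. We use the Donsker-Varadhan inequality $\E_\PP f\le D(\PP\|\QQ)+\log\E_\QQ e^f$.

\subsection{Mutual Information Loss}
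Fix a predictive model $P_x=\mu_{Y|X}(\cdot|x)$. For an input law $\nu$ and an encoder $\eta$, let
\begin{equation}\label{eq_mil}
\LL(\eta,\nu)\equiv I(X;Y|\eta(X))=\min_{v}\E\, D\big(P_X\|v(\cdot|\eta(X))\big),\qquad X\sim\nu,
\end{equation}
where $v$ ranges over all decoders. This is the smallest excess cross-entropy risk that can be achieved with $\eta$ \cite[Th.~4]{silva}. The decoder in (\ref{eq_mil}) is fitted to $\nu$, so retraining it cannot recover any of the losses found below.

\subsection{The Structural Bias of a Latent Width}
Let $\mathcal{C}_q$ be the set of continuous maps from the Euclidean input space to $\R^q$.
\begin{lemma}\label{lm_one}
If $I(X;Y)<\infty$ under $\nu$, then $\inf_{\eta\in\mathcal{C}_1}\LL(\eta,\nu)=0$.
\end{lemma}
(See Appendix~\ref{app_support}.) We therefore let the marginal be chosen last.
\begin{definition}
The minimax MIL of width $q$ is $\Delta_q\equiv\inf_{\eta\in\mathcal{C}_q}\sup_\nu\LL(\eta,\nu)$.
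\end{definition}
Like IS, this quantity concerns the predictive model alone. Only the marginal of $X$ changes in what follows. The labels are always generated by the true $P_x$.

\section{An Entropic Waist Inequality for Continuous Encoders}\label{sec_waist}
\begin{theorem}\label{th_waist}
Let $\eta:\R^n\to\R^q$ be continuous. There is a pair of random vectors $(G,G')$ such that $G\sim\gamma^n$, $\eta(G')$ is almost surely constant, and
\begin{equation}\label{eq_close}
\E|G-G'|^2\le q,\qquad \E[G'G'^{\mathsf T}]\preceq I.
\end{equation}
Moreover, for every matrix $A$ with $n$ columns, if $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $A^{\mathsf T}A$, then
\begin{align}
I(G';AG'+N)&\ge\frac12\sum_{i>q}\log(1+\lambda_i),\label{eq_info}\\
D(AG'+N\,\|\,AG+N)&\le\frac12\sum_{i\le q}\log(1+\lambda_i).\label{eq_div}
\end{align}
\end{theorem}
(See Appendix~\ref{app_waist}.)

Comments on Theorem~\ref{th_waist}:
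\begin{itemize}
\item[i)] Gromov's theorem compares the neighborhoods of a fiber with those of a subspace of codimension $q$. Inequality (\ref{eq_info}) makes the same comparison for information. Our proof uses Gromov's convex partitions. The added step is that moving each cell to its barycenter cannot reduce the information about the cell.
\item[ii)] One vector $G'$ serves all channels. In particular,
\begin{equation}\label{eq_scales}
D(\sqrt t\,G'+N\,\|\,\sqrt t\,G+N)\le\frac q2\log(1+t)\qquad\text{for all }t\ge0.
\end{equation}
Section~\ref{sec_class} uses (\ref{eq_scales}) at infinitely many values of $t$ at once.
\end{itemize}

\section{The Exact Cost of Width in Gaussian Models}\label{sec_gauss}
After affine changes of coordinates, any nondegenerate jointly Gaussian model takes the form $X\sim\gamma^d$, $Y=AX+N$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A^{\mathsf T}A$, whose eigenvectors are the canonical directions. Let $\mathcal{S}_q$ be the set of input laws with $\E[XX^{\mathsf T}]\preceq I$ that are within quadratic Wasserstein distance $\sqrt q$ of $\gamma^d$.
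\begin{theorem}\label{th_gauss}
For $1\le q<d$,
\begin{equation}\label{eq_gauss}
\min_{\eta\in\mathcal{C}_q}\ \sup_{\nu\in\mathcal{S}_q}\LL(\eta,\nu)=\frac12\sum_{i>q}\log(1+\lambda_i).
\end{equation}
The minimum is attained by the projection on the first $q$ canonical directions.
\end{theorem}
(See Appendix~\ref{app_gauss}.)

Comments on Theorem~\ref{th_gauss}:
\begin{itemize}
\item[i)] The canonical directions were known to be optimal among linear projections \cite{tsur} and among noisy encoders with a constraint on $I(X;U)$ \cite{chechik}. Here they are optimal among all continuous noiseless encoders.
\item[ii)] A typical input has norm $\sqrt d$, so the shift has relative size $\sqrt{q/d}$. Without it, the infimum of the loss is zero by Lemma~\ref{lm_one}. With it, the whole advantage of nonlinear encoding disappears.
\end{itemize}

\section{The Capacity of a Latent Unit in Classification}\label{sec_class}
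Let $P_x$, $x\in\R^d$, be a predictive model on $\{1,\dots,M\}$, $M\ge2$, such that
\begin{equation}\label{eq_floor}
P_x(y)\ge\beta>0\qquad\text{for all }x,y.
\end{equation}
Any model satisfies (\ref{eq_floor}) after label smoothing. A single posterior has only $M-1$ coordinates, so width matters when the target is rich. We consider $n$ positions: the input is $X=(X_1,\dots,X_n)\in(\R^d)^n$ and, given $X$, the labels $Y_j\sim P_{X_j}$ are independent. This is a classification task with $M^n$ classes. The encoder acts jointly on all positions, and $\LL$ and $\Delta_q$ now refer to this task. Let $d_H(X,X')$ be the number of positions where $X_j\ne X'_j$, and put
\[
c_\beta\equiv400\log^2(1/\beta).
\]
We have not optimized numerical constants.

\subsection{The Main Result}
\begin{theorem}\label{th_main}
Assume (\ref{eq_floor}). Let $\pi$ be any law on $\R^d$, let $v=\pi P$, and let $I_\pi$ be the mutual information of one position with input law $\pi$. Let $1\le q\le n$ and $\eta\in\mathcal{C}_q$. There is a pair $(X,X')$ with $X\sim\pi^n$ and
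\begin{equation}\label{eq_hamming}
\frac1n\E\,d_H(X,X')\le\epsilon\equiv16\sqrt{\frac qn\log\frac{Mn}q}
\end{equation}
such that the labels $Y'$ generated from $X'$ satisfy
\begin{align}
I(\eta(X');Y')+D(\mu_{Y'}\|v^n)&\le c_\beta\,q,\label{eq_gain}\\
I(X';Y'|\eta(X'))&\ge n\big(I_\pi-\epsilon\log(1/\beta)\big)-c_\beta\,q.\label{eq_loss}
\end{align}
\end{theorem}
(See Appendix~\ref{app_main}.)

Comments on Theorem~\ref{th_main}:
\begin{itemize}
\item[i)] The left side of (\ref{eq_gain}) is the largest amount by which any decoder can lower the cross-entropy of the fixed predictor $v^n$, which ignores the input. Under $\pi^n$ this amount can approach $nI_\pi$ with $q=1$.
\item[ii)] The constant depends only on $\beta$. The model can be discontinuous and $\pi$ can have well separated clusters.
\item[iii)] If $q=o(n)$, a vanishing fraction of the inputs is changed and the encoder loses $nI_\pi-o(n)$ nats.
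\end{itemize}

\subsection{The Minimax Loss}
Let $C\equiv\sup_\pi I_\pi$ be the capacity of one position. A constant encoder has worst-case loss $nC$, so $nC-\Delta_q$ is what a layer of width $q$ can guarantee to save.
\begin{theorem}\label{th_capacity}
Assume (\ref{eq_floor}) and $1\le q\le n$. Then $nC-\Delta_q\le c_\beta q$. If $x\mapsto P_x$ is continuous, then
\begin{equation}\label{eq_capacity}
\Big\lfloor\frac q{M-1}\Big\rfloor C\ \le\ nC-\Delta_q\ \le\ c_\beta\,q.
\end{equation}
\end{theorem}
(See Appendix~\ref{app_main}.)

For a fixed model and $q\ge M-1$, no joint encoding of the $n$ inputs does more than a constant factor better than reporting a few posteriors and discarding the other positions. The constant must grow as the noise vanishes.
\begin{proposition}\label{pr_example}
Let $M=2$, $d=1$ and $P_x(1)=\min\{\max\{x,\beta\},1-\beta\}$. If $n=qk$ for an integer $k\ge1/\beta$, then $nC-\Delta_q\ge q\big(\frac12\log(1/\beta)-4\big)$.
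\end{proposition}
(See Appendix~\ref{app_support}.) For $\beta=q/n$ this is of order $q\log(n/q)$, so (\ref{eq_floor}) cannot be dropped.

\subsection{From Gaussian Channels to Discontinuous Channels}
To apply Theorem~\ref{th_waist}, we generate each input from one Gaussian coordinate by a nearly discontinuous map. The resulting channels have no useful smoothness bound. The next lemma handles them.
\begin{definition}\label{def_step}
A kernel $K$ from $\R$ to $\{1,\dots,M\}$ is a $(\beta,w)$-step kernel if $K(y|x)\ge\beta$ for all $x,y$ and $K(\cdot|x)$ is constant on each component of $\R\setminus J$, where $J$ is a union of at most $M$ compact intervals of total length at most $w>0$.
\end{definition}
\begin{lemma}\label{lm_transfer}
Let $G'$ be any random vector in $\R^n$ that satisfies (\ref{eq_scales}). Let $K_1,\dots,K_n$ be $(\beta,w)$-step kernels and, given $G'$, draw $Y'_j\sim K_j(\cdot|G'_j)$ independently. Then
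\[
D\Big(\mu_{Y'}\,\Big\|\,\bigotimes_j\gamma K_j\Big)\le341\,q\log^2(1/\beta)+r(n,\beta,w),
\]
where $r(n,\beta,w)\to0$ as $w\to0$.
\end{lemma}
(See Appendix~\ref{app_transfer}.)

The proof discloses the labels at random times, as in the area theorem for erasure channels \cite{ashikhmin}. The divergence added by the next label is bounded by what sharper Gaussian observations of the undisclosed coordinates would add. This bound is a divergence analogue of Esseen's smoothing inequality \cite{esseen}. Because the labels are noisy, disclosure can stop at time $\log(1/\beta)$, and the precision spent by then does not depend on $n$.

\section{Consequences for Multi-Layer Architectures}\label{sec_deep}
Consider a network $X\to U_1\to\dots\to U_k$ for the task of Section~\ref{sec_class}.
\begin{corollary}
Let $q\le n$. Suppose some layer $U_j$ is a continuous function of $X$ and has either at most $q$ units, or at most $q/2$ nonzero units on every input. Then some change of the inputs satisfying (\ref{eq_hamming}) gives $I(U_k;Y')\le c_\beta q$, whatever the later layers compute. If the decoder also receives an arbitrary function of the input with at most $e^B$ values, the bound is $c_\beta q+B$.
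\end{corollary}
Indeed, a Vandermonde matrix with $q$ rows is injective on vectors with at most $q/2$ nonzero entries. In both cases Theorem~\ref{th_main} therefore applies to $U_j$, and data processing and the chain rule finish the argument. The corollary holds for every outcome of training, including training by schemes that are consistent in the sense of \cite[Th.~7]{silva}.

\section{Summary and Discussion}\label{sec_sum}
\begin{itemize}
\item A noiseless layer of width $q$ has capacity of order $q$ when it must work for more than one input marginal. The limit comes from the label noise and the continuity of the encoder.
\item In Gaussian models the minimax MIL is that of CCA.
\item Three questions remain open. The worst-case capacity per unit lies between $\log(1/\beta)$ and $\log^2(1/\beta)$ in order. We do not know the smallest input change for which (\ref{eq_gain}) holds. Our classification results also require conditionally independent labels.
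\end{itemize}
The shifted marginal depends on the encoder, as it must by Lemma~\ref{lm_one}. The results do not predict the effect of any particular shift met in practice.

\appendices
\section{Proof of Theorem \ref{th_waist}}\label{app_waist}
\subsection{Preliminaries}
We use Gromov's partition theorem \cite{gromov} in the form stated in \cite[Th.~2.1]{ak}.
\begin{lemma}\label{lm_pancake}
Let $1\le q\le n$. Let a ball $B\subset\R^n$ carry a measure whose density lies between two positive constants. Let $F$ map the convex bodies in $B$ with nonempty interior to $\R^q$, continuously in the Hausdorff metric. For every $\delta>0$, the ball can be partitioned, up to null sets, into finitely many convex bodies of equal measure and equal value of $F$, each within distance $\delta$ of a $q$-dimensional affine subspace.
\end{lemma}
We also use two facts about a convex body $T$. The Gaussian measure of $T+a$ is log-concave in $a$ \cite{prekopa}. The law $\gamma^n$ conditioned on $T$ has covariance $\preceq I$ \cite{bl}.

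\subsection{Main Argument}
\begin{IEEEproof}
If $q\ge n$, then $G'=0$ satisfies (\ref{eq_close}) and (\ref{eq_info}), and Step 4 applies. Assume $q<n$.

\emph{Step 1: construction.} Let $B$ be the centered ball of radius $R$ and let $G_R$ be $G$ conditioned on $B$. Apply Lemma~\ref{lm_pancake} with $\delta=1/R$ and $F(T)=\eta(\E[G\,|\,G\in T])$. Let $T_z$ be the cells, let $Z$ be the index of the cell that contains $G_R$, and put $G'_R=\E[G_R|Z]$. Then $\eta(G'_R)$ is constant.

The covariance $C_z$ of $G_R$ given $Z=z$ satisfies $C_z\preceq I$. It is at most $\delta^2$ on a subspace of codimension $q$, so its $(q+1)$-th eigenvalue is at most $\delta^2$. Thus $C_z\preceq\Pi_z+\delta^2I$ for an orthogonal projection $\Pi_z$ of rank $q$, and
\begin{equation}\label{eq_a1}
\E|G_R-G'_R|^2\le q+n\delta^2,\qquad\E[G'_RG_R'^{\mathsf T}]\preceq\E[G_RG_R^{\mathsf T}]\preceq I.
\end{equation}

\emph{Step 2: information.} Fix $A$ and put $Y=AG_R+N$ and $Y'=AG'_R+N$. Let $\varphi$ be the density of $AG+N$, which has covariance $\Sigma=I+AA^{\mathsf T}$, and let $\varphi_z$ be the density of $Y$ given $Z=z$. By Bayes' rule,
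\[
f_z(y)\equiv\log\frac{\varphi_z(y)}{\varphi(y)}=\log\frac{\PP(G\in T_z\,|\,AG+N=y)}{\gamma^n(T_z)}.
\]
Given $AG+N=y$, the vector $G$ is Gaussian with a fixed covariance and a mean linear in $y$. Hence $f_z$ is concave. Since $Y'=\E[Y|Z,N]$, Jensen's inequality gives $\E f_Z(Y')\ge\E f_Z(Y)$. Also $\sum_z\PP(Z=z)e^{f_z(y)}\le1/\gamma^n(B)$ for every $y$. The Donsker-Varadhan inequality now gives
\begin{equation}\label{eq_a2}
I(G'_R;Y')\ge I(Z;Y')\ge\E f_Z(Y)+\log\gamma^n(B).
\end{equation}
With $h$ for differential entropy, $\E f_Z(Y)=\E[-\log\varphi(Y)]-h(Y|Z)$. The first term tends to $h(N)+\frac12\log\det\Sigma$ as $R\to\infty$. By the Gaussian entropy bound and eigenvalue interlacing,
\[
h(Y|Z=z)-h(N)\le\tfrac12\log\det(I+AC_zA^{\mathsf T})\le\tfrac12\sum_{i\le q}\log(1+\lambda_i)+\tfrac12\delta^2\operatorname{tr}(AA^{\mathsf T}).
\]
So $\liminf_{R\to\infty}I(G'_R;Y')$ is at least the right side of (\ref{eq_info}).

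\emph{Step 3: the limit.} By (\ref{eq_a1}), the pairs $(G_R,G'_R)$ converge in law along some sequence $R\to\infty$ to a pair $(G,G')$ that satisfies (\ref{eq_close}). This sequence does not depend on $A$. The variable $\eta(G')$ is a limit in law of constants, so it is constant. For the density $\psi(y)\propto e^{-|y|}$ we have $h(Y')=-D(\mu_{Y'}\|\psi)-\E\log\psi(Y')$. The divergence is lower semicontinuous, and the last term converges because second moments are bounded. Hence $h(Y')$ is upper semicontinuous along the sequence, and (\ref{eq_info}) follows.

\emph{Step 4: divergence.} The second moment matrix of $AG'+N$ is $\preceq\Sigma$. Therefore
\[
D(AG'+N\|AG+N)=\E[-\log\varphi(AG'+N)]-h(AG'+N)\le\tfrac12\log\det\Sigma-I(G';AG'+N),
\]
and (\ref{eq_div}) follows from (\ref{eq_info}).
\end{IEEEproof}

\section{Proof of Theorem \ref{th_gauss}}\label{app_gauss}
\begin{IEEEproof}
Given $\eta$, let $\nu$ be the law of $G'$ in Theorem~\ref{th_waist}. It belongs to $\mathcal{S}_q$. Since $\eta(G')$ is constant, $\LL(\eta,\nu)=I(G';AG'+N)$, and (\ref{eq_info}) gives the lower bound. Conversely, let $\Pi$ project on the first $q$ canonical directions and let $A'=A(I-\Pi)$. For any $\nu\in\mathcal{S}_q$,
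\[
I(X;Y|\Pi X)\le h(A'X+N)-h(N)\le\tfrac12\log\det(I+A'A'^{\mathsf T}),
\]
which is the right side of (\ref{eq_gauss}).
\end{IEEEproof}

\section{Proof of Lemma \ref{lm_transfer}}\label{app_transfer}
\subsection{Preliminaries}
Let $\xi$ be a real random variable and $W$ an independent Brownian motion. Put
\[
V_\tau=\xi+W_\tau,\qquad\xi_\tau=V_\tau/\sqrt{1+\tau}.
\]
If $\xi\sim\gamma$, then $\xi_\tau\sim\gamma$ for all $\tau$. For $J$ as in Definition~\ref{def_step}, let $E_\tau$ be the event that $\xi_\sigma\in J$ for some $\sigma\in[0,\tau]$. Outside $E_\tau$, the value $K(\cdot|\xi_\sigma)$ is the same for all $\sigma\le\tau$.
\begin{lemma}\label{lm_cross}
For $0<\tau\le1$ there is an event $B_\tau$, defined in terms of $V_\tau$ and $J$ only, such that $\Pr(E_\tau)\le\frac32\Pr(B_\tau)$ for every law of $\xi$. If $\xi\sim\gamma$, then $\Pr(B_\tau)\le w+2M\sqrt\tau$.
\end{lemma}
\begin{IEEEproof}
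Let $B_\tau$ be the event that $V_\tau$ is within $\sqrt\tau$ of the set $[1,\sqrt{1+\tau}]\cdot J$. On $E_\tau$, the process $V$ lies in this set at the first time $\sigma$ with $\xi_\sigma\in J$. By the strong Markov property, $B_\tau$ then has conditional probability at least $\gamma([-1,1])\ge2/3$.

Let $\kappa=(1+\tau)^{-1/2}$. On $B_\tau$, the point $\xi_\tau$ is within $\sqrt\tau$ of $[\kappa,1]\cdot J$. For an interval $[a,a']$ of $J$, the interval $[\kappa,1]\cdot[a,a']$ is covered by $[a,a']$ and the segments from $\kappa a$ to $a$ and from $\kappa a'$ to $a'$. The Gaussian density $\phi$ satisfies $\phi\le0.4$ and $|u|\phi(u)\le1/4$. So each segment has measure at most $(1/\kappa-1)/4\le\tau/8$, and enlarging by $\sqrt\tau$ adds at most $0.8\sqrt\tau$. Sum over the intervals of $J$.
\end{IEEEproof}

\subsection{The Inequality for One Coordinate}
For $0<b\le1/4$ and $i\ge0$, define
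\begin{equation}\label{eq_levels}
a_i=2^{-i}\frac b{96},\qquad\tau_i=\Big(\frac{a_i^4}{4M}\Big)^2,\qquad C_b=\frac{2\log(1/b)}{a_0^4}.
\end{equation}
\begin{lemma}\label{lm_single}
Let $K$ be a $(b,w)$-step kernel and $\rho$ a law on $\R$. Let $\xi\sim\rho$ under $\PP$ and $\xi\sim\gamma$ under $\QQ$, and let $D_i(\rho)$ be the divergence between the laws of $V_{\tau_i}$ under $\PP$ and $\QQ$. Then
\[
D(\rho K\|\gamma K)\le4\sum_{i\ge0}2^{-i}D_i(\rho)+C_b\min\{1,w\}.
\]
\end{lemma}
\begin{IEEEproof}
Write $D_i=D_i(\rho)$, $E_i=E_{\tau_i}$ and $B_i=B_{\tau_i}$. Put $p=\rho K$, $p^*=\gamma K$ and $p_i=\E_\PP K(\cdot|\xi_{\tau_i})$. All these laws have entries at least $b$. By data processing and Lemma~\ref{lm_cross},
\begin{equation}\label{eq_c1}
D(p_0\|p^*)\le D_0,\qquad\|p-p_i\|_1\le2\PP(E_i)\le3\PP(B_i),\qquad\QQ(B_i)\le w+a_i^4/2.
\end{equation}
Call $i$ \emph{quiet} if $2w\le a_i^4$ and $D_i\le a_i^2$.

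\emph{Case 1: $2w>a_0^4$.} Then $D(p\|p^*)\le\log(1/b)\le C_b\min\{1,w\}$.

\emph{Case 2: $2w\le a_0^4$ and $D_0>a_0^2$.} The Donsker-Varadhan inequality for $2\log(1/a_0)\mathbf 1_{B_0}$ gives
\[
2\log(1/a_0)\,\PP(B_0)\le D_0+a_0^2\le2D_0.
\]
So $\|p-p_0\|_1\le3D_0/\log(1/b)$. The function $f=\log(p/p^*)$ satisfies $|f|\le\log(1/b)$ and $\sum_yp_0(y)f(y)\le D(p_0\|p^*)$. Hence $D(p\|p^*)=\sum_yp(y)f(y)\le4D_0$.

\emph{Case 3: $0$ is quiet.} We use the Hellinger bound $\int(\sqrt{d\PP}-\sqrt{d\QQ})^2\le D(\PP\|\QQ)$. If $i$ is quiet, it gives $\sqrt{\PP(B_i)}\le\sqrt{\QQ(B_i)}+\sqrt{D_i}\le2a_i$. Thus $\PP(E_i)\le6a_i^2$, $\QQ(E_i)\le a_i^2$ and
\begin{equation}\label{eq_c2}
\|p-p_i\|_1\le48a_{i+1}^2.
\end{equation}
The vector $\zeta=K(\cdot|\xi_{\tau_{i+1}})-K(\cdot|\xi_{\tau_i})$ has $\E_\QQ\zeta=0$ and $\|\zeta\|_1\le2\cdot\mathbf 1_{E_i}$. It is a function of $(V_{\tau_{i+1}},V_{\tau_i})$, and the two laws of this pair have divergence $D_{i+1}$. By Cauchy-Schwarz and the Hellinger bound, for quiet $i$,
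\begin{equation}\label{eq_c3}
\|p_{i+1}-p_i\|_1=\|\E_\PP\zeta-\E_\QQ\zeta\|_1\le2\sqrt{D_{i+1}}\big(\sqrt{\PP(E_i)}+\sqrt{\QQ(E_i)}\big)\le14a_{i+1}\sqrt{D_{i+1}}.
\end{equation}
Since $w>0$, there is a first index $k\ge1$ that is not quiet. It satisfies $a_k^2\le\sqrt{2w}+a_k\sqrt{D_k}$. Use (\ref{eq_c2}) for $i=k-1$ and (\ref{eq_c3}) for $i<k-1$ to get
\[
u\equiv\|p-p_0\|_1\le48\Big(a_0\sum_{i\ge1}2^{-i}\sqrt{D_i}+\sqrt{2w}\Big),\qquad\text{so}\qquad\frac{2u^2}{b^2}\le\sum_{i\ge1}2^{-i}D_i+\frac{2w}{a_0^2}.
\]
Finally,
\[
D(p\|p^*)=D(p\|p_0)+D(p_0\|p^*)+\sum_y\big(p(y)-p_0(y)\big)\log\frac{p_0(y)}{p^*(y)}.
\]
The first term is at most $u^2/b$ by the $\chi^2$ bound. By Pinsker's inequality, $|\log(p_0/p^*)|\le|p_0-p^*|/b\le\sqrt{D_0}/b$. So $D(p\|p^*)\le u^2/b+D_0+u\sqrt{D_0}/b\le2D_0+2u^2/b^2$, which proves the claim.
\end{IEEEproof}

\subsection{Main Argument}
\begin{IEEEproof}
Assume $w\le1$, and put $\Lambda=\log(1/\beta)$ and $b=\beta/2$. Note that $\Lambda\ge\log M\ge\log2$. Write $K_j=(1-\beta)\tilde K_j+\beta/M$, so that $\tilde K_j$ is a $(b,w)$-step kernel. Let $\Xi\in\R^n$ have the law of $G'$ under $\PP$ and the law $\gamma^n$ under $\QQ$. Under both, generate $\tilde Y_j\sim\tilde K_j(\cdot|\Xi_j)$ and
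\[
O^\ell=\sqrt{e^{2\ell}-1}\;\Xi+N,\qquad\ell\ge0,
\]
independently given $\Xi$. For $S\subset\{1,\dots,n\}$, let $F_S(\ell)$ be the divergence between the two laws of $(O^\ell,\tilde Y_S)$. By (\ref{eq_scales}) and the chain rule,
\begin{equation}\label{eq_c4}
F_\emptyset(\ell)\le q\ell,\qquad F_S(\ell)\le q\ell+n\log(1/b).
\end{equation}

\emph{Step 1: one more label.} Condition on $(O^\ell,\tilde Y_S)$. Under $\QQ$, the variables
\[
\hat\Xi_j=e^\ell\big(\Xi_j-\E_\QQ[\Xi_j|O^\ell_j]\big),\qquad j\notin S,
\]
are independent with law $\gamma$. Let $\rho_j$ be the conditional law of $\hat\Xi_j$ under $\PP$. In the variable $\hat\Xi_j$, the kernel $\tilde K_j$ becomes a $(b,we^\ell)$-step kernel $\hat K_j$. The chain rule gives
\begin{equation}\label{eq_c5}
F_{S\cup\{j\}}(\ell)-F_S(\ell)=\E_\PP D(\rho_j\hat K_j\|\gamma\hat K_j).
\end{equation}
Now add the observation $\Xi+e^{-\ell}\sqrt{\tau_i}N'$ with fresh Gaussian noise $N'$. Signal-to-noise ratios add, so together with $O^\ell$ it is equivalent to $O^{\ell+h_i}$, where $h_i=\frac12\log(1+1/\tau_i)$. Given $O^\ell$, its $j$-th coordinate is equivalent to $\hat\Xi_j+\sqrt{\tau_i}N'_j$. Discard the coordinates in $S$. Divergence from a product law is at least the sum of the marginal divergences, so
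\begin{equation}\label{eq_c6}
F_S(\ell+h_i)-F_S(\ell)\ge\sum_{j\notin S}\E_\PP D_i(\rho_j).
\end{equation}
Since $e^\ell/(1+\ell)$ is increasing, $nC_b\min\{1,we^\ell\}\le\varepsilon(1+\ell)$ with $\varepsilon=nC_b/(1+\log(1/w))$. Lemma~\ref{lm_single}, (\ref{eq_c5}) and (\ref{eq_c6}) therefore give
\begin{equation}\label{eq_c7}
\sum_{j\notin S}\big[F_{S\cup\{j\}}(\ell)-F_S(\ell)\big]\le4\sum_{i\ge0}2^{-i}\big[F_S(\ell+h_i)-F_S(\ell)\big]+\varepsilon(1+\ell).
\end{equation}

\emph{Step 2: random disclosure.} Give each position an independent exponential clock of rate one. Let $S_s$ be the set of positions whose clocks have rung by time $s$, and put $\Phi(s,\ell)=\E F_{S_s}(\ell)$. The derivative $\partial_s\Phi$ is the expectation of the left side of (\ref{eq_c7}) at $S=S_s$. Hence
\begin{equation}\label{eq_c8}
\partial_s\Phi(s,\ell)\le4\sum_{i\ge0}2^{-i}\big[\Phi(s,\ell+h_i)-\Phi(s,\ell)\big]+\varepsilon(1+\ell),\qquad\Phi(0,\ell)\le q\ell.
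\end{equation}
Let $m=4\sum_i2^{-i}h_i$. By (\ref{eq_levels}), $h_i\le\log(4\sqrt2M/a_i^4)\le5\Lambda+23+3i$. So $m\le40\Lambda+208\le341\Lambda$.

\emph{Step 3: comparison.} The function $\Psi(s,\ell)=(q+\varepsilon s)(\ell+ms)+\varepsilon s$ satisfies (\ref{eq_c8}) with both inequalities reversed. Thus $H=e^{8s}(\Phi-\Psi)$ obeys
\[
H(0,\ell)\le0,\qquad\partial_sH(s,\ell)\le4\sum_i2^{-i}H(s,\ell+h_i).
\]
By (\ref{eq_c4}), $f(s)=\sup_{\ell\ge0}\max\{H(s,\ell),0\}/(1+\ell)$ is bounded on $[0,\Lambda]$. As $1+\ell+h_i\le(1+\ell)(1+h_i)$, we get $f(s)\le(8+m)\int_0^sf$. Gronwall's inequality gives $f=0$, that is, $\Phi\le\Psi$.

Each position is outside $S_\Lambda$ with probability $\beta$. Keep $\tilde Y_j$ for $j\in S_\Lambda$ and draw a uniform label elsewhere. The result has kernels $K_j$. By data processing, the divergence in the lemma is at most
\[
\Phi(\Lambda,0)\le qm\Lambda+\varepsilon\Lambda(m\Lambda+1).
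\]
Since $\varepsilon\to0$ as $w\to0$, the proof is complete.
\end{IEEEproof}

\section{Proofs of Theorems \ref{th_main} and \ref{th_capacity}}\label{app_main}
Throughout, $\Lambda=\log(1/\beta)$.
\subsection{Inputs with Few Atoms}
\begin{proposition}\label{pr_atoms}
Assume (\ref{eq_floor}). Let $\pi_1,\dots,\pi_n$ be laws on $\R^d$, each supported on at most $M$ points. Let $1\le q\le n$ and $\eta\in\mathcal{C}_q$. There is a pair $(X,X')$ with $X\sim\bigotimes_j\pi_j$ such that:
\begin{itemize}
\item[a)] $\eta(X')$ is almost surely constant;
\item[b)] $D(\mu_{Y'}\|\bigotimes_j\pi_jP)\le350q\Lambda^2$;
\item[c)] the expected number of positions with $X'_j\notin\operatorname{supp}\pi_j$ is at most $12q$;
\item[d)] inequality (\ref{eq_hamming}) holds.
\end{itemize}
\end{proposition}
\begin{IEEEproof}
Choose step functions $g^0_j:\R\to\R^d$ with at most $M-1$ jumps that map $\gamma$ to $\pi_j$. For $\delta>0$, let $g_j(t)$ be the average of $g^0_j$ over $[t-\delta,t+\delta]$. It is continuous, and it equals $g^0_j$ outside the closed $\delta$-neighborhood $J_j$ of the jumps. So $K_j(\cdot|t)=P_{g_j(t)}$ is a $(\beta,w)$-step kernel with $w=2M\delta$.

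Apply Theorem~\ref{th_waist} to $t\mapsto\eta(g_1(t_1),\dots,g_n(t_n))$ and put $X'_j=g_j(G'_j)$. This gives a). The entries of $\gamma K_j$ and $\pi_jP$ differ by at most $w$. By Lemma~\ref{lm_transfer}, the divergence in b) is at most $341q\Lambda^2+r(n,\beta,w)+nw/\beta$, which gives b) for small $\delta$.

Let $\theta=\log(Mn/q)\ge\log2$ and $\tau=e^{-4\theta}$, and require also $\delta\le\sqrt\tau/2$. Apply Lemma~\ref{lm_cross} to each $G'_j$ and $J_j$, with independent Brownian motions. Call the events $E^j,B^j$ and the vector at time $\tau$ simply $V$. By (\ref{eq_scales}),
\[
D(V\|G+\sqrt\tau N)\le\tfrac q2\log(1+1/\tau)\le3q\theta.
\]
Under the Gaussian law the events $B^j$ are independent, each of probability at most $3Me^{-2\theta}$. The Donsker-Varadhan inequality for $\theta\sum_j\mathbf 1_{B^j}$ gives
\[
\theta\sum_j\PP(B^j)\le3q\theta+3nMe^{-\theta}=3q\theta+3q.
\]
Hence $\sum_j\PP(E^j)\le12q$. Put $X^\circ_j=g^0_j(V_j/\sqrt{1+\tau})$. Outside $E^j$ we have $X'_j=X^\circ_j\in\operatorname{supp}\pi_j$, which proves c).

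Marton's inequality \cite{marton} states that a law on a finite product space at divergence $D$ from a product law can be coupled with it at expected Hamming distance at most $\sqrt{nD/2}$. The law of $X^\circ$ has divergence at most $3q\theta$ from $\bigotimes_j\pi_j$. We can therefore choose $X$ with $\E\,d_H(X,X')\le\sqrt{3nq\theta/2}+12q\le16\sqrt{nq\theta}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th_main}}
\begin{IEEEproof}
Independently for each position $j$, let $\hat\pi_j$ be the empirical law of $k$ samples from $\pi$. The laws $\pi'$ on these samples with $\pi'P=\hat\pi_jP$ form a polytope defined by $M$ equations and nonnegativity. Its vertices have at most $M$ atoms. Write $\hat\pi_j$ as a mixture of vertices and draw $\pi_j$ from this mixture. Then the $\pi_j$ are independent, $\E\pi_j=\pi$, and $\pi_jP\to v$ in probability as $k\to\infty$.

Given $\omega=(\pi_1,\dots,\pi_n)$, draw $(X,X')$ as in Proposition~\ref{pr_atoms}.\footnote{The requirements on the mixture and on the law of $(X,X')$ are Borel conditions. Both choices can be made universally measurably by the Jankov-von Neumann theorem \cite[Th.~18.1]{kechris}.} Then $X\sim\pi^n$, (\ref{eq_hamming}) holds, and $\eta(X')$ is a function of $\omega$. By b) and bounded convergence, for large $k$,
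\[
\Gamma\equiv\E\,D(\mu_{Y'|\omega}\|v^n)\le350q\Lambda^2+\sum_j\E\max_y\log\frac{\pi_jP(y)}{v(y)}\le c_\beta q.
\]
Since $\Gamma=I(\omega;Y')+D(\mu_{Y'}\|v^n)$, data processing gives (\ref{eq_gain}). Moreover,
\begin{equation}\label{eq_d1}
I(X';Y'|\eta(X'))\ge H(Y'|\omega)-H(Y'|X')=\sum_j\E\,D(P_{X'_j}\|v)-\Gamma.
\end{equation}
We have $0\le D(P_x\|v)\le\Lambda$ and $\E\,D(P_{X_j}\|v)=I_\pi$. So the last sum is at least $nI_\pi-n\epsilon\Lambda$, which gives (\ref{eq_loss}).
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th_capacity}}
\begin{IEEEproof}
By Carath\'eodory's theorem, $C$ is the supremum of the capacities of finite input sets. On such a set there is an optimal law $\pi$ with at most $M$ atoms, and each atom $x$ satisfies $D(P_x\|\pi P)=I_\pi$ \cite[Sec.~4.5]{gallager}. Given $\eta$, apply Proposition~\ref{pr_atoms} with every $\pi_j=\pi$. Inequality (\ref{eq_d1}) with constant $\omega$, together with b) and c), gives
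\[
\sup_\nu\LL(\eta,\nu)\ge(n-12q)I_\pi-350q\Lambda^2\ge nI_\pi-c_\beta q,
\]
because $I_\pi\le\Lambda\le\frac32\Lambda^2$. Let $I_\pi\to C$.

For the other bound, there is a law $v^*$ with $D(P_x\|v^*)\le C$ for all $x$ \cite{kemperman}. Let the encoder report $M-1$ posterior probabilities for each of the first $\lfloor q/(M-1)\rfloor$ positions. Let the decoder use these posteriors there and $v^*$ elsewhere. By (\ref{eq_mil}), the loss is at most $(n-\lfloor q/(M-1)\rfloor)C$ for every $\nu$.
\end{IEEEproof}

\section{Supporting Results}\label{app_support}
\subsection{Proof of Lemma \ref{lm_one}}
\begin{IEEEproof}
Mutual information is the supremum of its values on finite partitions. So some function $U_0$ of $X$ with finitely many real values has $I(U_0;Y)\ge I(X;Y)-\delta$; compare \cite[Lemma~4]{silva}. By the theorems of Lusin and Tietze, there are continuous $\eta$ with $\PP(\eta(X)\ne U_0)$ arbitrarily small. Fano's inequality then makes $H(U_0|\eta(X))\le\delta$, and $I(\eta(X);Y)\ge I(X;Y)-2\delta$.
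\end{IEEEproof}

\subsection{Proof of Proposition \ref{pr_example}}
\begin{IEEEproof}
Let $h_2$ be the binary entropy, so $C=\log2-h_2(\beta)$. Split the positions into $q$ blocks of length $k$. For each block the encoder reports $u=\sum_jp_j$, where $p_j=P_{x_j}(1)$. Put $s=\sqrt{\beta k}\ge1$. The decoder gives a block with $t$ labels equal to $1$ the weight
\[
\binom kt^{-1}\frac1{3s}\Big(1+\frac{|t-u|}s\Big)^{-2}.
\]
These weights sum to at most $(2s+1)/(3s)\le1$, so normalizing them can only lower the loss.

Let $T$ be the true count and let $z=\sum_j(h_2(p_j)-h_2(\beta))\ge0$. Since $h_2'(p)\ge1-2p$ on $(0,1/2]$, we have $\operatorname{Var}T\le s^2+z$. By Jensen's inequality,
\[
2\,\E\log(1+|T-u|/s)\le2\log(2+\sqrt z)\le z+2.
\]
Using $\binom kt\le2^k/\sqrt k$, the divergence for one block is at most
\[
-kh_2(\beta)-z+k\log2-\tfrac12\log k+\log(3s)+z+2\le kC-\tfrac12\log(1/\beta)+4
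\]
for every input. Sum over the blocks and apply (\ref{eq_mil}).
\end{IEEEproof}

\end{document}
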